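\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\mathbb{E}^{\circ}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\st}{\mathsf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{Most Deep Convolutional Networks Suffer from\\ Exponentially Small Targeted Perturbations}
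\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Daniely and Mehalel \cite{DM26} showed that a random convolutional network of constant depth on $\R^N$ has adversarial examples at distance $O(\|x\|/\sqrt N)$ from the input $x$. We show that depth makes the problem exponentially worse, in a way that training the last layer cannot repair. Consider a random ReLU network with $3\times3$ filters, zero padding, $m$ channels and $L\gg m\log m$ layers, on images of a fixed size of at least $11\times 11$. For every source $x$ and every target $y$, with high probability, a perturbation of $x$ of relative size $e^{-(\lambda-\epsilon)L/m}$ reproduces the entire normalized feature vector of $y$, up to a superpolynomially small error. The exponent $\lambda>0$ is explicit and optimal, and it tends to $1$ with the image size. Hence every classifier on top of the features with an inverse polynomial margin is fooled, however it was chosen. Fully connected networks have no such vulnerability. The proof shows that the layers mix their inputs exponentially fast, on a set whose dimension does not grow with $m$.
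\end{abstract}

\section{Introduction}
A targeted adversarial example is an input that looks like a source image $x$, but is treated by a neural network like an unrelated target image $y$. Szegedy et al.\ \cite{SZS14} found that imperceptible changes can steer an image classifier to a wrong label. Sabour et al.\ \cite{SCFF16} observed something stronger: such changes can bring the whole internal representation of a convolutional neural network (CNN) close to that of the target. A \emph{feature collision} of this kind defeats every classifier built on the representation.

In this paper we prove that deep random CNNs have feature collisions between any two images. We also determine the exponential rate at which the required perturbation shrinks with the depth.

\subsection{Background and related work}
The study of adversarial examples in random networks began with fully connected networks \cite{DS20,BCGT21,BBC21,MW23}. At constant depth, a perturbation of size about $\|x\|/\sqrt N$ flips the sign of the output. Daniely \cite{Dan25} treated CNNs using isoperimetry on the rotation group. The closest work to ours is that of Daniely and Mehalel \cite{DM26}, who reach the distance $\|x\|/\sqrt N$ for constant depth CNNs with smooth activations over finite abelian groups. This is the distance for a random linear classifier, and in that sense it is optimal.

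All of these attacks flip the sign of an output whose last layer is independent of the other weights. There are also results on trained two-layer networks \cite{VYS22,WUMA22}, which concern particular training regimes.

What is known about large depth does not suggest any further vulnerability of ReLU networks. Bartlett, Bubeck and Cherapanamjeri \cite{BBC21} showed that suitably deep fully connected ReLU networks are close to constant. At width $m$, the angle between two inputs shrinks at the rate $1/m$ per layer \cite{JN24,LN24}; the role of the ratio $L/m$ goes back to \cite{HN20}. At infinite width, deep critical CNNs behave much like fully connected networks \cite{XBS18}. Exponential sensitivity to the input is familiar from the chaotic phase of sigmoidal networks with large weights \cite{PLR16}, but ReLU networks have no such phase at infinite width.

\subsection{Our contribution}
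We consider ReLU CNNs with zero padding, whose depth $L$ is large compared with the number of channels $m$. Our main theorem goes beyond the results above in three respects.
\begin{enumerate}
\item The perturbation has size $e^{-(\lambda\pm\epsilon)L/m}\|x\|$, with matching upper and lower bounds on the exponent. So $\|x\|/\sqrt N$ is not a barrier for deep CNNs.
\item The attack reproduces the direction of the full feature vector of an arbitrary target. This is possible although the input dimension is fixed and the feature dimension tends to infinity.
\item The attack works against every last layer that has a non-negligible margin at the target, including one trained with full knowledge of the weights, the source and the target.
\end{enumerate}
The same analysis shows that a fully connected network can be given a last layer that has no exponentially small adversarial perturbation at the source.

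Our results have the following limits. The convolutional weights are random. The image size is fixed while $m\to\infty$, and apart from $\lambda$ we do not track how the constants depend on it. The proof uses the boundary of the image, so it does not cover the circular convolutions of \cite{DM26}, for which the question remains open.

\subsection{Paper organization}
Section~\ref{sec:prelim} defines the model and the exponent $\lambda$. Section~\ref{sec:results} states the results, and Section~\ref{sec:sketch} reduces the main one to two lemmas. Sections~\ref{sec:K} and~\ref{sec:pair} study the passage of one and of two inputs through the layers. The two lemmas are proved in Sections~\ref{sec:forget} and~\ref{sec:cover}, and the theorems in Section~\ref{sec:main}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Architecture}
Let $\Omega\subset\Z^2$ be a finite set of pixels, and let $S\subset \Z^2$ be a set of $n$ offsets with $0\in S=-S$. We assume that any two pixels are joined by a path in $\Omega$ with steps in $S$. The main example is the $W\times W$ grid with $S=\{-1,0,1\}^2$. The choice $\Omega=S=\{0\}$ gives a fully connected network.

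A \emph{state} is a vector-valued function $h$ on $\Omega$, extended by zero outside $\Omega$. An input is a state with $d$ channels, so the input dimension is $N=d|\Omega|$.

Let $A$ be the symmetric $\Omega\times\Omega$ matrix $A(g,g')=\frac1n\one[g'-g\in S]$. Let $\mu$ be its largest eigenvalue, and let $q$ be the corresponding positive unit eigenvector. The \emph{patch} of $h$ at $g$ is
\[
P_gh=(\mu n)^{-1/2}\,\big(h(g+s)\big)_{s\in S}.
\]
A layer with filters $w_1,\dots,w_m$ maps $h$ to the $m$-channel state
\[
(\cL h)(g)_j=\sqrt{2/m}\;\sigma(\ip{w_j,P_gh}),\qquad \sigma(z)=\max\{z,0\}.
\]
We denote by $H$ the composition of $L$ layers, and put $\hat H(x)=H(x)/\|H(x)\|$, with $0/0=0$.

A \emph{head} is a $1$-Lipschitz real function $\Phi$ on the feature space. It classifies $x$ by the sign of $\Phi(\hat H(x))$. For example, a final fully connected layer $u$, scaled to have norm one, is the head $\Phi=\ip{u,\cdot}$, and its decision is the sign of $\ip{u,H(x)}$.

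\subsection{Initialization of the network}
All filter entries are independent standard Gaussians. Since $\sigma$ is positively homogeneous, rescaling a layer does not change $\hat H$. So this covers both the He and the Xavier initializations.

Throughout, $\Omega,S,d$ are fixed, $m\to\infty$, and $L=L(m)$. We assume
\begin{equation}\label{eq:regime}
T:=\frac Lm,\qquad \frac{T}{\log m}\to\infty,\qquad L\le e^{m^{1/4}},
\end{equation}
and we put $\tau:=\min\{T,m^{1/4}\}$. Thus $e^{-c\tau}$ is smaller than any power of $1/m$, and $L=e^{o(T)}$. All statements are for large enough $m$. The positive constants $c,C$ may change from line to line. They, and all $o(1)$ terms, are uniform in the inputs.

\subsection{Gram matrices and the exponent}
For states $h,h'$ let $[h,h']$ be the matrix with entries $\ip{h(g),h'(g')}$. For an $\Omega\times\Omega$ matrix $M$, extended by zero, let
\[
(\cA M)(g,g')=\frac1{\mu n}\sum_{s\in S}M(g+s,g'+s).
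\]
Then $\ip{P_gh,P_{g'}h'}=(\cA[h,h'])(g,g')$. We use the Frobenius norm for Gram matrices.

Let $\psi(\vartheta)=(\sin\vartheta-\vartheta\cos\vartheta)/\pi$, which increases on $[0,\pi]$ from $\psi(0)=0$. If $z,z'$ are standard Gaussians with correlation $\cos\vartheta$, then by \cite{CS09}
\begin{equation}\label{eq:CS}
\begin{gathered}
\Pr[z,z'>0]=\frac{\pi-\vartheta}{2\pi},\qquad 2\,\E\,\sigma(z)\sigma(z')=\cos\vartheta+\psi(\vartheta),\\
\E\,\sigma(z)^2\sigma(z')^2=\frac{3\sin\vartheta\cos\vartheta+(\pi-\vartheta)(1+2\cos^2\vartheta)}{2\pi}.
\end{gathered}
\end{equation}
Lemma~\ref{lem:K} shows that there is a unique positive semidefinite matrix $K$ with diagonal $q$ such that
\begin{equation}\label{eq:K}
K(g,g')=\sqrt{q_gq_{g'}}\,\big(\cos\vartheta_{gg'}+\psi(\vartheta_{gg'})\big),\qquad\text{where}\quad \cos\vartheta_{gg'}=\frac{(\cA K)(g,g')}{\sqrt{q_gq_{g'}}}.
\end{equation}
The \emph{exponent} of the architecture is
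\begin{equation}\label{eq:lambda}
\lambda=\sum_{g,g'}q_g^2q_{g'}^2\,\frac{3\sin\vartheta_{gg'}\cos\vartheta_{gg'}+2(\pi-\vartheta_{gg'})\cos^2\vartheta_{gg'}}{2\pi}\;-\;2\sum_gq_g^4 .
\end{equation}

\section{Results}\label{sec:results}
For a fully connected network, \eqref{eq:lambda} gives $\lambda=-1$. For images the sign is reversed.

\begin{proposition}\label{prop:lambda}
For the $W\times W$ grid with $3\times 3$ filters,
\[
\lambda\ge1-25\,(W+1)^{-4/3}-8\,(W+1)^{-2},
\]
and $\lambda\to1$ as $W\to\infty$. In particular, $\lambda>0$ for $W\ge11$, and $\lambda>3/4$ for $W\ge32$.
\end{proposition}

Our main theorem says that a positive exponent produces feature collisions.

\begin{theorem}\label{thm:main}
Suppose that $0<\epsilon<\lambda$. There are constants $c,D>0$ such that the following holds for all nonzero inputs $x,y$ and all $\delta\in[e^{-c\tau},1/m]$. With probability at least $1-\delta$, at least a $\delta^D$ fraction of the points $x'$ in the ball
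\[
\|x'-x\|\le e^{-(\lambda-\epsilon)L/m}\,\|x\|
\]
satisfy $\angle\big(H(x'),H(y)\big)\le\delta$.
\end{theorem}

The next theorem shows that the exponent cannot be improved. It also shows that the features of $x$ and $y$ themselves are much farther apart than $e^{-c\tau}$. Let $\lambda^+=\max\{\lambda,0\}$ and $\lambda^-=\min\{\lambda,0\}$.

\begin{theorem}\label{thm:converse}
Let $\lambda$ have any sign, let $\epsilon>0$, and let $x,y$ be nonzero inputs. With probability $1-o(1)$:
\begin{enumerate}
\item Every $x'$ with $\|x'-x\|\le e^{-(\lambda^++\epsilon)T}\|x\|$ satisfies $\angle(H(x'),H(x))\le e^{(\lambda^--\epsilon/2)T}$.
\item If $\angle(x,y)\ge1/m$, then $\angle(H(x),H(y))\ge e^{(\lambda^--\epsilon/4)T}$. If also $\lambda>0$, this angle is at least $m^{-2}$.
\end{enumerate}
\end{theorem}

Together, the two theorems locate the decision boundary of every head.

\begin{corollary}\label{cor:heads}
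Suppose that $0<\epsilon<\lambda$, fix $B\ge1$, and let $x,y$ be nonzero inputs. With probability $1-o(1)$, the following hold simultaneously for all heads $\Phi$ with $\Phi(\hat H(y))\ge m^{-B}$.
\begin{enumerate}
\item At least an $m^{-C}$ fraction of the ball of radius $e^{-(\lambda-\epsilon)T}\|x\|$ around $x$ is classified as positive.
\item If $\Phi(\hat H(x))\le-m^{-B}$, then the whole ball of radius $e^{-(\lambda+\epsilon)T}\|x\|$ around $x$ is classified as negative.
\item Every nonzero input $z\in\R^N$ is within distance $e^{-c\tau}\|z\|$ of an input that is classified as positive.
\end{enumerate}
\end{corollary}

By item~1, polynomially many (in $m$) random perturbations suffice to find the adversarial example.

Heads that satisfy both margin conditions exist. If $\angle(x,y)\ge 1/m$, then by Theorem~\ref{thm:converse} the linear head $u\propto\hat H(y)-\hat H(x)$ does so with $B=3$. In a fully connected network, Theorem~\ref{thm:converse} shows that this same head is negative on the whole ball of radius $e^{-\epsilon T}\|x\|$ around $x$, for every fixed $\epsilon>0$.

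\section{Proof sketch}\label{sec:sketch}
From now on, inner products, norms, angles and normalizations of \emph{states} refer to
\[
\ip{h,h'}=\sum_gq_g\ip{h(g),h'(g)} .
\]
This changes norms and angles by bounded factors only. Its advantage is the identity
\begin{equation}\label{eq:isometry}
\sum_gq_g\ip{P_gh,P_gh'}=\ip{h,h'},
\end{equation}
which follows from $Aq=\mu q$.

A layer multiplies the squared norms of the signal and of an infinitesimal perturbation by random factors of mean one. On a large image the signal has nearly the same direction at all pixels, and its factor has variance about $5/m$. The perturbation decorrelates across pixels, so its factor averages out to variance about $1/m$. Of two long products with the same mean, the noisier one is typically exponentially smaller. This is why $\lambda>0$.

Expansion alone gives no collisions, because the image of a small ball could spread into new directions and miss the target. Two lemmas exclude this. The first says that the network forgets which pair of inputs it was given.

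\begin{lemma}[Forgetting]\label{lem:forget}
Suppose that $0<\epsilon<\lambda$. Take two pairs of nonzero states, each with angle at least $e^{-(\lambda-\epsilon)T}$. Pass each pair through $L$ or $L-1$ random layers, and record the distance between its two normalized outputs. The laws of the two distances are within $e^{-c\tau}$ in total variation.
\end{lemma}

The second says that the outputs lie near a set whose dimension is bounded independently of $m$.

\begin{lemma}[Covering]\label{lem:cover}
There is a constant $M$ such that the following holds for every integer $1\le t\le T$. To the weights of $tm$ random layers one can assign a set $\cN$ of at most $M^t$ unit states, so that for every fixed nonzero $m$-channel state, the normalized output is within $4\cdot2^{-t}$ of $\cN$ with probability at least $1-4^{-t}-e^{-cm^{1/3}}$.
\end{lemma}

Consider two clouds of outputs. One comes from the small ball around $x$. The other comes from rotating the channels of $y$ at random after the first layer, a symmetry also used in \cite{Dan25}. By Lemma~\ref{lem:cover}, a typical point of the second cloud has mass $\delta^{O(1)}$ in its $\delta$-neighborhood. By symmetry, $\hat H(y)$ is such a point. By Lemma~\ref{lem:forget} and a second moment computation, the two clouds are exponentially close for most weights. So the first cloud has mass near $\hat H(y)$ too.

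The passage from pairs of trajectories to mixing is taken from the theory of stochastic flows \cite{DKK04,BBP22}. We prove Lemma~\ref{lem:forget} by Harris' method in the form of \cite{HM11}, with a steering argument like that of \cite{AC23}. Lemma~\ref{lem:cover} rests on a probabilistic version of the squeezing property of dissipative equations \cite{FT79}. In both cases the work is to obtain constants that do not depend on $m$.

\section{The limiting Gram matrix}\label{sec:K}
The operator $\cA$ acts separately on the diagonal of a matrix, where it equals $A/\mu$, and on the off-diagonal part.

\begin{lemma}\label{lem:K}
There is $\rho<1$ such that $\|Ar/\mu\|\le\rho\|r\|$ for all $r\perp q$, and $\|\cA M\|\le\rho\|M\|$ for all $M$ with zero diagonal. Equation \eqref{eq:K} has a unique positive semidefinite solution $K$ with diagonal $q$. Its angles $\vartheta_{gg'}$ lie in $[0,\pi/2]$, and $\cA K$ is positive definite.
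\end{lemma}

\begin{proof}
The matrix $A$ is irreducible with a positive diagonal, so the first bound follows from the Perron--Frobenius theorem. For $b\ne0$, the operator $\cA$ acts on the entries $(g,g+b)$ as the principal submatrix of $A/\mu$ indexed by $\Omega\cap(\Omega-b)$. This is a proper subset of $\Omega$, so the submatrix has operator norm less than one. This gives the second bound.

By \eqref{eq:CS}, the right side of \eqref{eq:K} maps positive semidefinite matrices with diagonal $q$ to matrices of the same kind. The derivative of $\cos\vartheta+\psi(\vartheta)$ with respect to $\cos\vartheta$ is $1-\vartheta/\pi\in[0,1]$. So the map is a contraction and has a unique fixed point. The entries of $K$ are nonnegative by \eqref{eq:CS}, hence $\vartheta_{gg'}\le\pi/2$.

Write $K=[h,h]$, and note that $h(g)\neq0$ on $\Omega$. Suppose that $\vartheta_{g,g+b}=0$ with $b\ne0$. Then $P_gh$ and $P_{g+b}h$ are positively proportional. So whenever $s\in S$ and $g+s\in\Omega$, we have $g+b+s\in\Omega$, and $h(g+s)$ and $h(g+b+s)$ are positively proportional. By \eqref{eq:K} this forces $\vartheta_{g+s,g+b+s}=0$. Connectivity now gives $\Omega+b\subset\Omega$, which is impossible.

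Thus no two patches are collinear. The functions $w\mapsto\sigma(\ip{w,P_gh})$ then fail to be differentiable on distinct hyperplanes, so they are linearly independent. Their Gram matrix in Gaussian $L^2$ is $K/2$. Hence $K\succ0$, and $\cA K\succeq K/(\mu n)\succ0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lambda}]
With $\omega=\pi/(W+1)$ we have
\[
q_{(i,j)}=\frac{2\sin(i\omega)\sin(j\omega)}{W+1},\qquad \mu=\Big(\frac{1+2\cos\omega}3\Big)^2\ge1-\frac{2\omega^2}3 .
\]
Write $K=[h,h]$. By convexity and $Aq=\mu q$,
\[
q^\top(\cA K)q=\frac1{\mu n}\sum_{s}\Big\|\sum_gq_gh(g+s)\Big\|^2\ge\frac1\mu\Big\|\mu\sum_gq_gh(g)\Big\|^2=\mu\,q^\top Kq .
\]
Therefore, by \eqref{eq:K} and H\"older's inequality,
\[
\sum_{g,g'}(q_gq_{g'})^{3/2}\psi(\vartheta_{gg'})=q^\top(K-\cA K)q\le(1-\mu)\Big(\sum_gq_g^{3/2}\Big)^2\le(1-\mu)W .
\]
Let $\vartheta=\vartheta_{gg'}$, where $(g,g')$ is drawn with probability $q_g^2q_{g'}^2$. Since $q_g\le2/(W+1)$, we get $\E\,\psi(\vartheta)\le4\omega^2/3$. Comparing derivatives gives $\psi(\vartheta)\ge\sin^3\vartheta/(3\pi)$. Hence
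\[
\E\sin^2\vartheta\le(4\pi\omega^2)^{2/3}\le25\,(W+1)^{-4/3}.
\]
On $[0,\pi/2]$ the fraction in \eqref{eq:lambda} lies between $\cos^2\vartheta$ and $1+\sin\vartheta$. Finally, $\sum_gq_g^4\le4/(W+1)^2$. Both claims follow.
\end{proof}

\section{Propagating a pair of states}\label{sec:pair}
A \emph{configuration} is a tuple $(h,v_1,\dots,v_k)$ of unit states with $\ip{v_i,h}=0$. Here $k\geq0$ is bounded. Its Gram matrix $\sG$ consists of all the blocks $[h,h]$, $[v_i,h]$, $[h,v_i]$ and $[v_i,v_j]$. The linearization of a layer at $h$ is
\[
(Jv)(g)_j=\sqrt{2/m}\;\one[\ip{w_j,P_gh}>0]\,\ip{w_j,P_gv},
\]
so that $Jh=\cL h$.

Up to positive scalars, a pair of states with angle $\Theta\in(0,\pi/4]$ equals $(h,h+\theta v)$, where $(h,v)$ is a configuration and $\theta=\tan\Theta$. Put
\[
V=\frac{\cL(h+\theta v)-\cL h}{\theta},\qquad a=\|\cL h\|^2,\qquad b=\|V\|^2,\qquad p=\ip{\cL h,V}.
\]
We also allow $\theta=0$, with $V=Jv$. Provided that $a+\theta p>0$, the next configuration is obtained from $(\cL h,V)$ by Gram--Schmidt, and the next value of $\theta$ is
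\begin{equation}\label{eq:F}
\theta\,F(a,b,p),\qquad\text{where}\quad F(a,b,p)=\frac{\sqrt{ab-p^2}}{a+\theta p}.
\end{equation}

\paragraph{Typical layers.}
In each argument we follow a bounded number of unit states through a layer, producing outputs of the form $\cL h$, $Jv$ or $V$. Given the past, each entry of the Gram matrix of these outputs is an average of $m$ independent copies of a variable with bounded sub-exponential norm. Let $\Delta$ be the largest deviation of an entry from its mean. Then $\E\Delta\le C/\sqrt m$.

We call the layer \emph{typical} if $\Delta\le m^{-1/3}$. By Bernstein's inequality \cite{Ver18} and \eqref{eq:regime}, all layers are typical except with probability $e^{-cm^{1/3}}$. We write $\Et Z$ for the expectation of $Z$ times the indicator that all layers so far were typical.

Suppose that $\varphi$ is a function of these averages, with bounded derivatives up to order three near their mean. Let $\Sigma$ be the covariance matrix of one summand. Taylor's theorem gives
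\begin{equation}\label{eq:taylor}
\Et\varphi=\varphi(\text{mean})+\frac1{2m}\operatorname{tr}\big(\nabla^2\varphi(\text{mean})\,\Sigma\big)+O(m^{-3/2}).
\end{equation}

\subsection{Step 1: The Gram matrix settles}
Let $Q=\diag(q)$. The \emph{defect} of a configuration is
\[
\df=\big\|[h,h]-K\big\|+\sum_i\big\|[v_i,h]\big\|+\sum_{i,j}\big\|[v_i,v_j]-\ip{v_i,v_j}Q\big\| .
\]
Let $\bar\sG$ be the expected Gram matrix of $(Jh,Jv_1,\dots,Jv_k)$.

\begin{lemma}\label{lem:shape}
There is $\rho_1<1$ such that every sequence of configurations with $\|\sG_{\ell+1}-\bar\sG_\ell\|\le\delta_\ell$ satisfies
\[
\df_\ell\le C\rho_1^\ell+C\sum_{i<\ell}\rho_1^{\ell-i}\delta_i .
\]
\end{lemma}

\begin{proof}
Let $\xi,\xi'$ be unit vectors with angle $\vartheta$. Let $\nu$ be the unit vector along the component of $\xi$ orthogonal to $\xi'$, and define $\nu'$ symmetrically. Both are zero if $\xi,\xi'$ are collinear. Gaussian integration by parts gives the following identity for all $\zeta,\zeta'$ (see also \cite{HV18}):
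\begin{equation}\label{eq:ibp}
2\,\E\big[\one_{\ip{w,\xi}>0}\one_{\ip{w,\xi'}>0}\ip{w,\zeta}\ip{w,\zeta'}\big]
=\Big(1-\frac\vartheta\pi\Big)\ip{\zeta,\zeta'}+\frac{\ip{\zeta,\xi}\ip{\zeta',\nu'}+\ip{\zeta,\xi'}\ip{\zeta',\nu}}\pi .
\end{equation}
Taking $\xi,\xi'$ along $P_gh,P_{g'}h$ gives the entries of $\bar\sG$.

Split the entries of the matrices in the defect into four groups:
\begin{enumerate}
\item the diagonal of $[h,h]-K$;
\item the remaining diagonals;
\item the off-diagonal parts of $[h,h]-K$ and of the $[v_i,h]$;
\item the off-diagonal parts of the $[v_i,v_j]$.
\end{enumerate}
Let $d_1,\dots,d_4$ be the Euclidean norms of the groups. It suffices to show the triangular system
\begin{equation}\label{eq:triangular}
d_i(\ell+1)\le\rho\,d_i(\ell)+C\sum_{j<i}d_j(\ell)+C\delta_\ell ,
\end{equation}
since then any $\rho_1\in(\rho,1)$ works.

Each diagonal in the first two groups is the projection to $q^\perp$ of the diagonal of a block of $\sG$. In expectation, the diagonal of $[h,h]$ is multiplied by $A/\mu$. So Lemma~\ref{lem:K} gives \eqref{eq:triangular} for $i=1$.

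All $d_i$ are bounded, so for $i>1$ we may assume that $d_1$ is below a small constant. Then $\|P_gh\|\ge c$ for all $g$. By \eqref{eq:ibp} with $\vartheta=0$, the other diagonals are also multiplied by $A/\mu$. This gives the case $i=2$.

Now let $g\ne g'$. The new $(g,g')$ entry of $[h,h]$ has mean $\|P_gh\|\|P_{g'}h\|(\cos\vartheta+\psi(\vartheta))$. This is $1$-Lipschitz in each of $\ip{P_gh,P_{g'}h}$ and $\|P_gh\|\|P_{g'}h\|$. So it differs from $K(g,g')$ by at most $|\cA([h,h]-K)(g,g')|+Cd_1$.

For $[v_i,h]$, take $\zeta=P_gv_i$ and $\zeta'=P_{g'}h$ in \eqref{eq:ibp}. Then $\ip{\zeta',\nu}=0$ and $|\ip{\zeta,\xi}|\le Cd_2$. So the new mean is at most $|\cA[v_i,h](g,g')|+Cd_2$ in absolute value.

Likewise, for $[v_i,v_j]$ the new mean is at most $|\cA[v_i,v_j](g,g')|+C(d_2+d_3)$ in absolute value. Lemma~\ref{lem:K} now gives the cases $i=3,4$.
\end{proof}

Let $\ell_0=\lceil\log m\rceil$. A \emph{frame} at a unit state $h$ is an orthonormal tuple $e_1,\dots,e_k$ orthogonal to $h$. We propagate it by applying Gram--Schmidt to $(Jh,Je_1,\dots,Je_k)$.

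\begin{lemma}\label{lem:regular}
Pass a pair of nonzero states with angle $\Theta_0>0$ through typical layers.
\begin{enumerate}
\item For all $\ell$ we have $c\,\Theta_\ell\le\Theta_{\ell+1}\le(1+Cm^{-1/3})\Theta_\ell$.
\item For $\ell\ge\ell_0$ we have $\theta_\ell=o(1)$ and $\df(h_\ell,v_\ell)=o(1)$. Moreover, the hypothesis of Lemma~\ref{lem:shape} holds with $\delta_\ell=C(\Delta_\ell+\sqrt{\theta_\ell})$.
\item If a frame is attached to $h_{\ell_0}$, then $(h,v,e_1,\dots,e_k)$ has defect $o(1)$ from time $2\ell_0$ on. The same holds without $v$ when only one state is propagated.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h,h'$ be unit states with angle $\Theta$, and let $\vartheta_g=\angle(P_gh,P_gh')$. By \eqref{eq:CS} and \eqref{eq:isometry}, $\E\|\cL h\|^2=\E\|\cL h'\|^2=1$ and
\begin{equation}\label{eq:Psi}
\cos\bar\Theta:=\E\ip{\cL h,\cL h'}=\cos\Theta+\sum_gq_g\|P_gh\|\|P_gh'\|\,\psi(\vartheta_g).
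\end{equation}
So $\bar\Theta\le\Theta$. Splitting $\sigma$ into its odd and even parts gives $\E\|\cL h-\cL h'\|^2\ge\frac12\|h-h'\|^2$, so $\bar\Theta\ge c\,\Theta$. This proves item~1 when $\Theta>\pi/4$.

If $\Theta\le\pi/4$, then $\tan\bar\Theta=\theta F(\E a,\E b,\E p)$ and $\E a+\theta\,\E p\ge1$. So at the mean, the numerator and the denominator of $F$ are bounded below. A typical layer therefore changes $F$ by a factor $1+O(m^{-1/3})$, which completes item~1.

Apply Lemma~\ref{lem:shape} with $k=0$ to each of the two states. From time $\ell_0/4$ on, both have squared patch norms $q_g+o(1)$. Hence $1-\cos\Theta=\sum_gq_g^2(1-\cos\vartheta_g)+o(1)$. Fix $\eta>0$. By \eqref{eq:Psi}, while $\Theta\ge\eta$, each layer increases $\cos\Theta$ by at least some $c(\eta)>0$. Also, no layer decreases it by more than $Cm^{-1/3}$. So $\Theta_\ell=o(1)$ for $\ell\ge\ell_0/2$.

For one filter $w$, write $z_g=\ip{w,P_gh}$ and $\dot z_g=\ip{w,P_gv}$. The corresponding entry of $V-Jv$ is at most $\sqrt{2/m}\,|\dot z_g|$ in absolute value, and it vanishes unless $|z_g|\le\theta|\dot z_g|$. Suppose that $Z$ is jointly Gaussian with these variables, centered, and of bounded variance. Since $\Var z_g\ge c$, regressing $\dot z_g$ and $Z$ on $z_g$ shows that for small $\theta$,
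\begin{equation}\label{eq:flip}
\E\big[|Z\dot z_g|\,\one[|z_g|\le\theta|\dot z_g|]\big]\le C\theta .
\end{equation}
In particular $\E\|V-Jv\|^2\le C\theta$.

Finally, $J$ preserves inner products of states in expectation, by \eqref{eq:isometry} and \eqref{eq:ibp}. So Gram--Schmidt moves each of $\cL h$, $V$ and $Je_i$ by $O(\Delta+\sqrt\theta)$. Thus Lemma~\ref{lem:shape} applies from time $\ell_0/2$ on with the stated $\delta_\ell=o(1)$, and it applies with the frame from time $\ell_0$ on. Items~2 and~3 follow.
\end{proof}

We call a pair \emph{regular} if it has been obtained through at least $\ell_0$ consecutive typical layers.

\subsection{Step 2: The angle, one layer}
For one pixel, the next computation is that of Jakub and Nica \cite{JN24}; see also \cite{LN24}.

\begin{lemma}\label{lem:step}
Suppose that $\df(h,v)=o(1)$ and $0\le\theta=o(1)$. Let $\bar F=F(\E a,\E b,\E p)$ and $\chi=F(a,b,p)/\bar F$. Then
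\[
\bar F=1-(1+o(1))\frac{\theta}{3\pi},\qquad\text{and}\qquad
\Et\chi^\eta\le\exp\Big(\frac{\eta\lambda+C\eta^2+o(1)}m\Big)\quad\text{for }|\eta|\le3 .
\]
\end{lemma}

\begin{proof}
If $\theta=0$, the mean of $(a,b,p)$ is $(1,1,0)$. Suppose that $\theta>0$. The angle between $P_gh$ and $P_g(h+\theta v)$ is $(1+o(1))\theta$, and $\psi(\vartheta)\sim\vartheta^3/(3\pi)$ as $\vartheta\to0$. As in \eqref{eq:Psi}, this gives $\theta\,\E p=(1+o(1))\theta^3/(3\pi)$. From $\E a=1$ and $\E\|\cL h+\theta V\|^2=1+\theta^2$ we get $\E b=1-2\,\E p/\theta$. The formula for $\bar F$ follows.

The covariance of $(z,\dot z)$ is within $o(1)$ of the block diagonal matrix with blocks $\cA K$ and $Q$. Together with \eqref{eq:flip}, this shows that the covariance of the summands of $(a,b,p)$ converges to that of
\[
\mathsf a=2\sum_gq_g^2\sigma(\xi_g)^2,\qquad
\mathsf b=2\sum_gq_g^2\one[\xi_g>0]\zeta_g^2,\qquad
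\mathsf p=2\sum_gq_g^2\sigma(\xi_g)\zeta_g .
\]
Here the $\xi_g$ are standard Gaussians with correlations $\cos\vartheta_{gg'}$, and the $\zeta_g$ are standard Gaussians independent of each other and of $\xi$. We have $\E\mathsf a=\E\mathsf b=1$ and
\begin{align*}
\E\mathsf a^2&=4\sum_{g,g'}q_g^2q_{g'}^2\,\E\,\sigma(\xi_g)^2\sigma(\xi_{g'})^2,\\
\E\mathsf b^2&=4\sum_{g,g'}q_g^2q_{g'}^2\Pr[\xi_g,\xi_{g'}>0]+4\sum_gq_g^4,\qquad\quad
\Var\mathsf p=2\sum_gq_g^4 .
\end{align*}
At $\theta=0$ and $(a,b,p)=(1,1,0)$, the Hessian of $\log F$ is $\diag(\frac12,-\frac12,-1)$. So by \eqref{eq:taylor}, \eqref{eq:CS} and \eqref{eq:lambda},
\[
m\,\Et\log\chi=\tfrac14\Var\mathsf a-\tfrac14\Var\mathsf b-\tfrac12\Var\mathsf p+o(1)=\lambda+o(1).
\]
On a typical layer $\log\chi=o(1)$, and $\Et\log^2\chi\le C/m$. Expanding $e^{\eta\log\chi}$ completes the proof.
\end{proof}

\subsection{Step 3: The angle, multiple layers}
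Start at time $0$ from a regular pair. By \eqref{eq:F} and Lemma~\ref{lem:step}, a typical layer gives
\[
\frac1{\theta_{\ell+1}}=\frac1{\chi_\ell}\Big(\frac1{\theta_\ell}+\frac{1+o(1)}{3\pi}\Big).
\]
Let $\Pi_{i,j}=\chi_i\cdots\chi_{j-1}$ and $X_j=m\theta_j$. Then, for $|\eta|\le 3$,
\begin{equation}\label{eq:unroll}
\frac1{X_j}=\frac1{\Pi_{0,j}X_0}+\frac{1+o(1)}{3\pi m}\sum_{i<j}\frac1{\Pi_{i,j}},
\qquad\quad \Et\Pi_{i,j}^\eta\le e^{(\eta\lambda+C\eta^2+o(1))(j-i)/m}.
\end{equation}

\begin{lemma}\label{lem:moments}
Starting from a regular pair, the following hold.
\begin{enumerate}
\item $\Et\theta_j^2\le C\theta_0^2$ and $\Et\theta_j^3\le C\theta_0^3$ for $j\le m$.
\item $\Et X_j^2\le C$ for $j\ge m/2$.
\item If $0<\lambda'<\lambda$, there is $\eta\in(0,1)$ such that $\Et X_j^{-\eta}\le e^{-\eta\lambda'j/m}X_0^{-\eta}+C$ for all $j$.
\item $\Et\df_j\le C/\sqrt m$ for $j\ge m$.
\end{enumerate}
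\end{lemma}

\begin{proof}
Item~1 holds since $\theta_j\le\Pi_{0,j}\theta_0$.

For item~2, keep only the last $\lfloor m/2\rfloor$ terms of the sum in \eqref{eq:unroll}. By convexity, $X_j^2$ is at most $C$ times the average of $\Pi_{i,j}^2$ over these terms.

For item~3, choose $\eta$ with $C\eta<\lambda-\lambda'$. When $j\le m$, the second term in \eqref{eq:unroll} has bounded expectation, and the claim follows from the subadditivity of $r\mapsto r^\eta$. For larger $j$, iterate over blocks of $m$ layers and sum the geometric series.

For item~4, Lemma~\ref{lem:regular} and item~2 give $\Et\delta_i\le C/\sqrt m$ for $i\ge m/2$. Now apply Lemma~\ref{lem:shape}, in which the earlier $\delta_i$ have exponentially small weight.
\end{proof}

\section{Forgetting the initial pair}\label{sec:forget}
The law of the pre-activations of a pair depends only on its Gram matrix. So the Gram matrix of the two normalized states is a Markov chain. For a regular pair we use the coordinates $\st=(\theta,\sG)$, where $\sG$ is the Gram matrix of $(h,v)$. The key step is that $m$ layers suffice to couple two such chains exactly.

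\begin{lemma}\label{lem:overlap}
For every $B\ge1$ there is $c_B>0$ such that the following holds. Suppose that $\st,\st'$ are regular, and both satisfy $1/B\le X\le B$ and $\df\le B/\sqrt m$. Then the laws of the chain after $m$ steps from $\st$ and from $\st'$ are within $1-c_B$ in total variation.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $B$. Put
\[
d\big((\theta,\sG),(\theta',\sG')\big)=|\log(\theta/\theta')|+\|\sG-\sG'\| .
\]

\emph{The cost of a small move.} The next state of the chain is a function of $m$ independent copies of the Gaussian vector $(z,\theta\dot z)$. Consider two states with defect $o(1)$ at distance $d=o(1)$. Divide the second block of both Gaussian vectors by the value of $\theta$ of the first state. The two covariance matrices then differ by $O(d)$. Both are close to the block diagonal matrix with blocks $\cA K$ and $Q$, which is positive definite by Lemma~\ref{lem:K}. So the relative entropy between the two transition laws is at most $Cmd^2$.

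\emph{Steering.} Let $\st_\ell=(\theta_\ell,\sG_\ell)$ be the chain started at $\st=(\theta,\sG)$, and write $\st'=(\theta',\sG')$. For $0\le\ell<m$ let
\[
\kappa_\ell=(\theta'/\theta)^{1-\ell/(m-1)} .
\]
Define an auxiliary process with $\tilde\st_0=\st'$. At time $\ell$, first move it from $\tilde\st_\ell$ to $(\kappa_\ell\theta_\ell,\sG_\ell)$, and let $d_\ell$ be the length of this move. Then perform one step of the chain, using the same vectors $(z,\dot z)$ as $\st_\ell$ does, to obtain $\tilde\st_{\ell+1}$.

Once a layer is atypical for either process, we make no more moves, and let the auxiliary process continue as an independent chain. Since $\kappa_{m-1}=1$, we have $\tilde\st_m=\st_m$ with probability $1-o(1)$.

\emph{The lengths of the moves.} We have $d_0\le C/\sqrt m$. In step $\ell$ the two processes have the same $\cL h$. Their vectors $V$ agree in every channel, except those in which $|z_g|\le B^2\theta_\ell|\dot z_g|$ for some $g$. So their Gram matrices of $(\cL h,V)$ differ by at most $C$ times an average of $m$ independent copies of
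\[
(\|z\|^2+\|\dot z\|^2)\;\one\big[\,|z_g|\le B^2\theta_\ell|\dot z_g|\text{ for some }g\,\big].
\]
The covariance of $(z,\dot z)$ is well conditioned, so the first two moments of this variable are $O(\theta_\ell)$. The average therefore has second moment $O(\theta_\ell^2+\theta_\ell/m)$.

On typical layers, the new matrix $\sG$ and $\log F$ are Lipschitz functions of $\theta$ and of the Gram matrix of $(\cL h,V)$, and all moves have length $o(1)$. Also $|\log(\kappa_{\ell+1}/\kappa_\ell)|\le C/m$. By Lemma~\ref{lem:moments}(1),
\[
\E\,d_{\ell+1}^2\le C\big(\Et\theta_\ell^2+m^{-2}\big)\le C/m^2 .
\]

\emph{Conclusion.} By the chain rule and the convexity of relative entropy, the law of $\tilde\st_m$ has relative entropy at most $Cm\sum_{\ell<m}\E\,d_\ell^2\le C$ with respect to the law of the chain after $m$ steps from $\st'$. The Bretagnolle--Huber inequality \cite{BH79} states that $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$. Since $\tilde\st_m=\st_m$ with probability $1-o(1)$, the lemma follows.
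\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forget}]
Take $\eta$ from Lemma~\ref{lem:moments}(3) with $\lambda'=\lambda-\epsilon/4$. For a regular pair put
\[
U=X^{-\eta}+X+\sqrt m\,\df .
\]
By Lemma~\ref{lem:moments}, there are constants $\gamma<1$ and $C_0$ such that a block of $m$ layers satisfies
\begin{equation}\label{eq:drift}
\Et U_m\le\gamma U_0+C_0 .
\end{equation}

Let $t=\lfloor\epsilon T/(4\lambda)\rfloor$. Run the two chains independently until $tm$ layers remain. After the first $\ell_0$ layers, Lemma~\ref{lem:regular}(1) gives $X\ge m^{-C}e^{-(\lambda-\epsilon)T}$. We have $\lambda'(T-t)\ge(\lambda-\epsilon/2)T$ and $T\gg\log m$. So by Lemma~\ref{lem:moments}, both chains have $\Et U\le C$ when $tm$ layers remain.

Let $R=4C_0/(1-\gamma)$, and let $U,U'$ be the values for the two chains. In each of the remaining $t$ blocks we couple the chains as follows. If they are equal, they stay equal. If they are distinct, all layers so far were typical, and $U+U'<R$, we use Lemma~\ref{lem:overlap} to make them equal at the end of the block with probability at least a constant $c_1>0$. Otherwise they run independently.

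Let $\beta=c_1/(2R+4C_0)$. After $i$ blocks, let $Z_i=1+\beta(U+U')$ if the chains are distinct and all layers were typical, and let $Z_i=0$ otherwise. Suppose that $Z_i\ne0$. If $U+U'<R$, then by \eqref{eq:drift} the conditional mean of $Z_{i+1}$ is at most
\[
1-c_1+\beta(R+2C_0)=1-c_1/2 .
\]
If $U+U'\ge R$, it is at most $1+\beta\frac{1+\gamma}2(U+U')$. In both cases it is at most $\gamma'Z_i$ for a constant $\gamma'<1$. So the chains end distinct with probability at most $C\gamma'^{\,t}+2e^{-cm^{1/3}}\le e^{-c\tau}$.
\end{proof}

\section{Covering the outputs}\label{sec:cover}
We show that the difference between two nearby states is drawn into a subspace of bounded dimension, which can be computed from one of the two states alone. For a pair $(h,h+\theta v)$ and a frame $e_1,\dots,e_k$ at $h$, let
\[
R=\dist\big(\theta v,\spn(e_1,\dots,e_k)\big)^2 .
\]

\begin{lemma}\label{lem:squeeze}
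There are constants $c,C$ that do not depend on $k$ such that the following holds for each fixed $k$ and large $m$. If $\theta=o(1)$ and $(h,v,e_1,\dots,e_k)$ has defect $o(1)$, then the value $R'$ after one layer satisfies
\[
\Et R'\le\Big(1-\frac{ck}m\Big)R+C\theta^3+\frac{C\theta^2}m .
\]
\end{lemma}

\begin{proof}
Let $r=v-\sum_i\ip{v,e_i}e_i$, so that $R=\theta^2\|r\|^2$. Let $Y=Jr+(V-Jv)$. Then $Y$ differs from $V$ by a combination of the $Je_i$, and so
\[
R'=\frac{\theta^2a}{(a+\theta p)^2}\,\dist\big(Y,\spn(\cL h,Je_1,\dots,Je_k)\big)^2 .
\]
On a typical layer we have $a/(a+\theta p)^2\ge1/2$, and the matrix $(\ip{Je_i,Je_j})_{i,j}$ has operator norm at most $2$. Hence
\begin{equation}\label{eq:R}
\frac{R'}{\theta^2}\le\frac{a\,\|Y\|^2}{(a+\theta p)^2}-\frac14\sum_{i=1}^k\ip{Y,Je_i}^2 .
\end{equation}

By \eqref{eq:flip}, $\E\|Y\|^2\le\|r\|^2+C\theta$. The summands of $a$, $p$ and $\|Y\|^2$ have sub-exponential norms bounded independently of $k$, and $\E a=1$, $\E p\ge0$. So by \eqref{eq:taylor}, the first term in \eqref{eq:R} has expectation at most $\|r\|^2+C\theta+C/m$.

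Each $\ip{Y,Je_i}$ is an average of $m$ independent summands. Up to an error of $o(1)$ in $L^2$, a summand is
\[
2\sum_gq_g\one[z_g>0]\,\ip{w,P_gr}\ip{w,P_ge_i}.
\]
The defect is $o(1)$ and $r\perp e_i$. So the matrices $[r,h]$, $[e_i,h]$ and $[r,e_i]$ are $o(1)$, while $[r,r]=\|r\|^2Q+o(1)$ and $[e_i,e_i]=Q+o(1)$. The variance of the summand is therefore $2\|r\|^2\sum_gq_g^4+o(1)$. It follows that
\[
\Et\ip{Y,Je_i}^2\ge\frac{c\|r\|^2-o(1)}m .
\]
Substitute this in \eqref{eq:R}, and take $m$ so large that $k\cdot o(1)\le1$.
\end{proof}

\begin{lemma}\label{lem:block}
There is a constant $M_0$ with the following property. To a nonzero state $h$, a radius $r>0$ and the weights of $m$ layers one can assign a list of at most $M_0$ unit states, such that for every fixed $h'$ with $\angle(h,h')\le r$, the angle $\Gamma$ between the output of $h'$ and the nearest state in the list satisfies $\Et\Gamma^2\le r^2/100$.
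\end{lemma}

\begin{proof}
We choose constants $B$, $k$ and $\eta$ below. Propagate $h$, and at time $\ell_0$ attach a frame of $k$ vectors, chosen as a function of $h_{\ell_0}$. At time $m$, list the normalizations of the states
\[
h_m+\sum_{i=1}^k\alpha_ie_i ,
\]
where $\alpha$ runs over an $\eta r$-net, containing $0$, of the ball of radius $r/\eta$ in $\R^k$. The size of the net depends only on $k$ and $\eta$. If the construction degenerates, which happens only on atypical layers, use any list. The list does not depend on $h'$.

Let $\Theta_0=\angle(h,h')$. If $\Theta_0=0$, then $\Gamma=0$. If $\Theta_0>B/m$, then Lemma~\ref{lem:moments}(2) gives
\[
\Et\Gamma^2\le\Et\theta_m^2\le C/m^2\le Cr^2/B^2 .
\]
Choose $B$ so that this is at most $r^2/100$.

Suppose that $0<\Theta_0\le B/m$. By Lemmas~\ref{lem:regular}(1) and~\ref{lem:moments}(1), for all $\ell\le m$,
\[
\Et\theta_\ell^2\le Cr^2,\qquad\Et\theta_\ell^3\le Cr^2\min\{r,B/m\}.
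\]
By Lemma~\ref{lem:regular}(3), we may apply Lemma~\ref{lem:squeeze} from time $2\ell_0$ on. Since $R\le\theta^2$, iterating gives
\[
\Et R_m\le C\big(e^{-ck/2}+B/k\big)r^2 .
\]
If $\theta_m\le r/\eta$, then $\Gamma\le\sqrt{R_m}+\eta r$. Otherwise $\Gamma^2\le\theta_m^2\le\eta\theta_m^3/r$. Hence
\[
\Et\Gamma^2\le C\big(e^{-ck/2}+B/k+\eta\big)r^2 ,
\]
with $c,C$ independent of $k$ and $\eta$. Take $k$ large and $\eta$ small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We track the given state through $t$ blocks of $m$ layers, using estimates $\tilde h_i$ and radii $r_i$. Let $\tilde h_0$ be a fixed unit state, and let $r_0=4$.

Given $(\tilde h_i,r_i)$, form the list of Lemma~\ref{lem:block} for the next block. Let $\tilde h_{i+1}$ be the state in the list nearest to the true state, at angle $\Gamma$. Let $r_{i+1}$ be the least integer power of two that is at least $\max\{\Gamma,r_i/8\}$.

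The block is independent of the past. So conditionally on the past,
\[
\Et r_{i+1}^2\le\Big(\frac1{64}+\frac4{100}\Big)r_i^2\le \frac{r_i^2}{16} .
\]
By Markov's inequality, $r_t\le4\cdot2^{-t}$ except with probability $4^{-t}+e^{-cm^{1/3}}$.

Given the weights, $\tilde h_t$ is determined by the radii and by $t$ positions in lists. The integers $3+\log_2(r_{i+1}/r_i)$ are nonnegative, and their sum is at most $3t$ when $r_t\le r_0$. So there are at most $\binom{4t}t\le16^t$ such sequences of radii. Let $\cN$ be the set of final estimates given by all these sequences and all choices of positions. It depends only on the weights, and $|\cN|\le(16M_0)^t$.
\end{proof}

\section{Deriving the main results}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M$ be the constant of Lemma~\ref{lem:cover}, and put
\[
t=\lceil2\log_2(1/\delta)\rceil,\qquad\varrho=4\cdot2^{-t}\le4\delta^2,\qquad\alpha=(2M)^{-t}.
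\]
There is a constant $D$ with $\alpha\ge10\,\delta^D$. We take the constant $c$ of the theorem small enough that $tm<L$.

Given the weights, define two measures on normalized features. Let $\nu_1$ be the law of $\hat H(x')$, where $x'$ is uniform in the ball of the theorem. Let $f$ be the output of the first layer on $y$, and let $O$ be a Haar random orthogonal $m\times m$ matrix, acting on the channels of every pixel. Let $Y_O$ be the normalized output of layers $2,\dots,L$ on $Of$, and let $\nu_2$ be its law.

\emph{The measure $\nu_2$ has mass near the target.} Apply Lemma~\ref{lem:cover} to the last $tm$ layers. Call a point of $\cN$ light if its $\varrho$-ball has $\nu_2$-mass less than $\alpha$. The probability that $Y_O$ is within $\varrho$ of a light point is at most $\alpha M^t=2^{-t}$. Therefore
\begin{equation}\label{eq:heavy}
\Pr\big[\nu_2\big(\mathrm{Ball}(Y_O,2\varrho)\big)<\alpha\big]\le2^{-t}+4^{-t}+e^{-cm^{1/3}} .
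\end{equation}
Absorb $O$ into the filters of the second layer. This preserves the law of the weights, leaves $\nu_2$ unchanged by the invariance of Haar measure, and turns $Y_O$ into $\hat H(y)$. So \eqref{eq:heavy} also holds with $\hat H(y)$ in place of $Y_O$.

\emph{The two measures are close.} Consider the positive definite kernel
\[
k(h,h')=\exp\big(-\|h-h'\|^2/(2\varrho)^2\big).
\]
Let $\mathcal D$ be the associated maximum mean discrepancy \cite{GBR12}, given by
\[
\mathcal D^2=\iint k\,d\nu_1d\nu_1+\iint k\,d\nu_2d\nu_2-2\iint k\,d\nu_1d\nu_2 .
\]
Since $k(h,h)=1$, Cauchy--Schwarz in the Hilbert space of the kernel gives
\begin{equation}\label{eq:mmd}
\Big|\int k(h,\cdot)\,d\nu_1-\int k(h,\cdot)\,d\nu_2\Big|\le\mathcal D\qquad\text{for all }h .
\end{equation}

The expectation of each double integral is the expected kernel value at the outputs of a random pair of states, where the pair is independent of the layers that it passes through.

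For the first integral, the pair consists of two independent points of the ball. Since $\lambda>0$, we have $N\ge2$. So their angle is at least $e^{-(\lambda-\epsilon/2)T}$, except with probability $Ce^{-\epsilon T/2}$.

For the other two integrals, the pair enters at the second layer, and one of its states is rotated independently of the other. Except with probability $e^{-cm}$, both states are nonzero and, by concentration on the sphere, their angle is at least $\pi/3$.

Lemma~\ref{lem:forget}, applied with $\epsilon/2$, now shows that the three expectations agree up to $Ce^{-c_0\tau}$, for a constant $c_0>0$ that does not depend on $\delta$. Hence $\E\,\mathcal D^2\le Ce^{-c_0\tau}$, and
\begin{equation}\label{eq:close}
\Pr[\mathcal D>\alpha/8]\le Ce^{-c_0\tau}\delta^{-2D}.
\end{equation}

\emph{Conclusion.} Suppose that $\delta\ge e^{-c\tau}$ with $c$ small enough. Then the bounds in \eqref{eq:heavy} and \eqref{eq:close}, together with the probability that $H(y)=0$, sum to at most $\delta$. Outside these events, \eqref{eq:mmd} gives
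\[
\int k(\hat H(y),\cdot)\,d\nu_1\ge\frac\alpha e-\frac\alpha8\ge\frac\alpha5 .
\]
Points at distance more than $\delta^{3/2}$ from $\hat H(y)$ contribute at most $e^{-1/(64\delta)}\le\alpha/10$ to this integral. So the remaining points have $\nu_1$-mass at least $\alpha/10\ge\delta^D$. Their Euclidean angle with $H(y)$ is at most $C\delta^{3/2}\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
For item~1, let $f_\ell$ be the unnormalized state of $x$ after $\ell$ layers. By the standard bound on the norm of a Gaussian matrix \cite{Ver18}, with probability $1-o(1)$ each of the first $\ell_0$ layers is $C$-Lipschitz. On typical layers, $\|f_{\ell_0}\|\ge\|x\|/2$. So every $x'$ in the ball reaches time $\ell_0$ as $f_{\ell_0}+\xi$, with
\[
\|\xi\|\le m^Ce^{-(\lambda^++\epsilon)T}\|f_{\ell_0}\| .
\]

Let $J_\ell$ be the product of the linearizations along the states of $x$, from time $\ell_0$ to time $\ell$. Then $J_\ell f_{\ell_0}=f_\ell$. Fix an orthonormal basis of $f_{\ell_0}^\perp$, and propagate each basis vector $v$ as a frame of one vector. We can write
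\[
J_\ell v=\frac{\|f_\ell\|}{\|f_{\ell_0}\|}\big(\alpha_\ell h_\ell+\beta_\ell v_\ell\big),\qquad \beta_{\ell+1}=\chi_\ell\beta_\ell,\qquad\alpha_{\ell+1}=\alpha_\ell+\frac pa\,\beta_\ell ,
\]
where $h_\ell=f_\ell/\|f_\ell\|$, $(\alpha_{\ell_0},\beta_{\ell_0})=(0,1)$, and $\chi_\ell=F(a,b,p)$ with $\theta=0$.

On typical layers $|p/a|\le1$, and the first $\ell_0$ factors $\chi_\ell$ have product $1+o(1)$. Lemma~\ref{lem:step} applies to the later factors. So for a small constant $\eta>0$,
\[
\Et\beta_\ell^\eta\le2e^{\eta(\lambda+\epsilon/16)\ell/m}.
\]
There are $e^{o(T)}$ choices of $v$ and $\ell$. By Markov's inequality and a union bound, with probability $1-o(1)$ all of them satisfy $\beta_\ell\le e^{\lambda\ell/m+\epsilon T/8}$. In that case, for all $\xi$ as above and all $\ell$,
\[
\|J_\ell\xi\|\le e^{-\epsilon T/2}\|f_\ell\| ,
\]
and the component of $J_L\xi$ orthogonal to $f_L$ has norm at most $e^{(\lambda^--3\epsilon/4)T}\|f_L\|$.

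For $\ell\ge\ell_0$ we have $\|P_gf_\ell\|\ge c\|f_\ell\|$. So with probability $1-o(1)$, every filter $w$ applied to such an $f_\ell$ satisfies $\|w\|\le m$ and $|\ip{w,P_gf_\ell}|\ge L^{-3}\|f_\ell\|$ for all $g$. Since $mL^3e^{-\epsilon T/2}\to0$, adding $J_\ell\xi$ to $f_\ell$ changes the sign of no pre-activation. By induction, $H(x')=f_L+J_L\xi$. Item~1 follows.

For item~2, Lemma~\ref{lem:regular}(1) gives $X\ge m^{-C}$ at time $\ell_0$. By \eqref{eq:unroll} and subadditivity, for a small constant $\eta>0$,
\[
\Et\theta_L^{-\eta}\le m^CL\,e^{\eta(-\lambda^-+\epsilon/8)T}.
\]
Markov's inequality gives the first bound. If $\lambda>0$, then Lemma~\ref{lem:moments}(3) gives $\Et(m\theta_L)^{-\eta}\le C$. Hence $\theta_L\ge m^{-3/2}$ with probability $1-o(1)$, which gives the second bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:heads}]
Here norms are Euclidean again. If the features of two inputs make an angle less than $m^{-B}$, then every head differs on them by less than $m^{-B}$. So item~1 follows from Theorem~\ref{thm:main} with $\delta=m^{-B-1}$, and item~2 follows from Theorem~\ref{thm:converse}(1).

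For item~3, take $\delta=e^{-c\tau}$ in Theorem~\ref{thm:main}. The unit sphere of $\R^N$ has a $\delta^{1/(2N)}$-net with at most $3^N\delta^{-1/2}$ points. With probability at least $1-3^N\delta^{1/2}$, the conclusion of the theorem holds with every point of the net as the source. Every unit input is then within distance $\delta^{1/(2N)}+e^{-(\lambda-\epsilon)T}$ of an input that all the heads in question classify as positive. Since $\hat H$ is invariant under positive scaling, the claim follows for all nonzero inputs.
\end{proof}

\end{document}
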